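# Certified Removal in Sum-Product Networks Can Cost Almost as Much as Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Data protection law lets users withdraw their records, also from trained models. For sum-product networks (SPNs), Becker and Liebig's UnlearnSPN does so 10–58% faster than retraining with LearnSPN. We show how far any unlearning algorithm for this learner can go. For every $\delta>0$, there is a distribution over $O(\log n)$ variables such that, on $n$ independent samples, every certified removal algorithm must write $n^{1-\delta}$ nodes per uniformly random removal. Retraining writes $O(n\log n)$. The bound needs no complexity assumption. It allows pruning, node sharing, polynomially many precomputed nodes and total variation error 0.99. The number of variables is nearly optimal: with $o(\log n/\log\log n)$ variables, stable clustering and polylogarithmic depth, exact removal needs only $n^{o(1)}$ writes.

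## 1 Introduction

Laws such as the GDPR entitle people to have their records erased, and a model trained on those records may go on revealing them. Certified removal [4] asks for an updated model that is distributed almost like a retrained one. Large savings over retraining are known for $k$-means [5], random forests [6] and predictors built from additive statistics [7]. Becker and Liebig [1] gave the first such algorithm for sum-product networks. Their savings under random removals are modest, although they cluster with the removal-friendly Q-$k$-Means. They also ask whether removal can work on pruned networks.

Known lower bounds do not tell us whether a much faster algorithm exists. Several concern memory [10, 11]. The $\Omega(n/m)$ bound of [5] spreads the initial training time over $m$ requests, and the time bound for dynamic decision trees in [12] is linear in the number of features. Poisoning can slow down a particular unlearning algorithm [13]. Work on average sensitivity [14, 15] measures how much a learned tree changes under a random removal. A large change need not be expensive, however, since an algorithm may prepare the alternatives and switch a pointer.

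We prove an almost linear lower bound that rules out such preparation. To our knowledge, it is the first polynomial lower bound on the cost of unlearning for LearnSPN. The difficulty comes from the independence tests at product nodes, while every clustering problem in the proof is trivial. The plan of showing that a stored value rarely helps with a random target comes from semigroup range searching [16, 17]. Bounding what a single product can contribute is standard in size lower bounds for SPNs [18].

Sections 2 and 3 fix the learner and the cost model. Section 4 proves the lower bound, Section 5 treats few variables, and Section 6 lists limitations and open questions. Our contributions are these:

- We construct i.i.d. data on which a few random removals make LearnSPN regroup almost all records unpredictably.
- We prove that maintaining any SPN close to the retrained distribution then takes $n^{1-\delta}$ writes per removal (Theorem 1).
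- We give an exact removal algorithm which shows that our number of variables is optimal up to a factor $O(\log\log n)$ (Theorem 2).

## 2 Sum-Product Networks

Throughout, $n$ is the initial number of records, $d$ is the number of variables, and logarithms are binary.

**Definition 1 (Sum-Product Network [2]).** An SPN is a rooted acyclic directed graph. A leaf is a distribution of one variable. A product node multiplies children with disjoint scopes. A sum node takes a convex combination of children with equal scopes.

To sample, one starts at the root, visits all children of a product node and one random child of a sum node, and draws a value at each leaf reached. No node is visited twice.

On records $Y$ and variables $U$, LearnSPN [3], in the form used in [1], applies the first rule that fits.

1. If $|U|=1$, it creates a leaf.
2. If some variables are constant, it multiplies their leaves with the result of recursing on the other variables.
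3. If $|Y|\le t$, it returns a product of leaves (*NaiveFactorization*).
4. If the dependency graph on $U$ is disconnected, it multiplies the results for the components (*SplitVariables*).
5. If clustering gives two non-empty parts, it mixes their results in proportion to their sizes (*SplitData*). Otherwise it factorizes naively.

We allow an optional depth limit $H$. After $H$ data splits on a path, rule 5 then factorizes naively.

**Definition 2 (Admissible Learner).** An instance of LearnSPN is *admissible* if $t$ is at most polylogarithmic in $n$, any depth limit is at least $\log^2n$, categorical leaves hold relative frequencies, and the following conditions hold with fresh coins at every node.

- **(A1)** Each variable $v$ receives a space $F_v\subseteq\mathbb R^Y$ of centered functions of its rank, of dimension at most $k=\mathrm{polylog}(n)$. The functions depend only on the multiset of ranks and on coins. Let $\mathrm{dep}(v,v')$ be the largest correlation between vectors of $F_v$ and $F_{v'}$. The variables are adjacent if $\mathrm{dep}(v,v')>\tau$, for a fixed $\tau\in(0,0.8]$.
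- **(A2)** If $v$ takes at most four values, $F_v$ contains all centered functions of $v$. If its values are distinct, then with probability at least $1-1/\log^2n$ some vector of $F_v$ has correlation at least 0.999 with the ranks.
- **(A3)** Suppose $Y$ consists of two non-empty parts of Euclidean diameter at most $D$, where $D\ge1$, at distance at least $nD$. Then the clustering returns these parts with probability at least $1-1/n$.

Becker and Liebig use the randomized dependence coefficient (RDC) [8] and Q-$k$-Means with two clusters. The RDC has the form (A1). Its features are $\sin(\omega x+\varphi)$, where $x$ is the normalized rank and $(\omega,\varphi)$ has a fixed density that is positive near the origin. We assume exact arithmetic.

**Proposition 1.** *The RDC satisfies (A2) once $k$ exceeds a constant multiple of $\log\log n$. Seeding by $k$-means++ [9], followed by any number of Lloyd steps, satisfies (A3). So does Q-$k$-Means if its accumulated rounding error is below a tenth of the diameter of $Y$.*

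*Proof of Proposition 1.* Let $x_1,x_2,\dots$ be finitely many distinct numbers. If $\sum_j a_j\sin(\omega x_j+\varphi)$ vanishes on a set of positive measure, it vanishes identically, which forces $a=0$. So each new feature almost surely leaves any given proper subspace, and three features suffice for four values.

With constant probability $|\omega|,|\varphi|\le0.05$. Then $\sin(\omega x+\varphi)/\omega-x$ is 0.005-Lipschitz on $[0,1]$, so the feature has correlation above 0.999 with $x$. All $k$ features fail with probability $2^{-\Omega(k)}$.

In (A3), the second seed falls in the part of the first with probability at most $nD^2/(nD)^2$. Otherwise each centroid stays within the rounding error of the convex hull of its own part, and the assignment never changes. ∎

## 3 Certified Removal

Requests arrive one at a time, and the algorithm does not see future requests. For finite measures, let $\mathrm{ov}(P,Q)=\int\min(dP,dQ)$. For distributions, this *overlap* is one minus the total variation distance.

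**Definition 3 (Certified and Faithful Removal).** Fix any dataset and request sequence, and compare the SPN held after any request with LearnSPN run on the remaining data.

- The algorithm is *$\epsilon$-certified* ($\epsilon$-CR) [4] if every set of models has the same probability in both cases, up to a factor $e^{\pm\epsilon}$.
- It is *$\eta$-faithful* if the two SPNs can be coupled so that, with probability at least $\eta$, their distributions have overlap at least $\eta$.

By maximal coupling, an $\epsilon$-CR algorithm is $e^{-\epsilon}$-faithful. Faithfulness ignores the shape of the network, so pruning preserves it.

**Definition 4 (Store).** A *store* is a set of cells. A cell holds a leaf with an arbitrary univariate distribution, a product of two cells, or a convex combination of two cells. Between requests, every cell is the root of an SPN, and one cell is marked as the current model. A *write* creates or changes one cell. Discarding cells, moving the mark, auxiliary memory and all other computation are free.

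Cells may be shared, and they may belong to spare networks. Thus a single write can change the distributions of many cells. A node with many children is stored as a balanced binary tree, so changing one of its edges costs $O(\log n)$ writes in a store of polynomial size. Up to this factor, the number of writes bounds from below the time needed to maintain such a collection of SPNs explicitly.

## 4 The Cost of Removing Data from SPNs

We first bound how much a few writes can achieve. We then construct the data, follow the operations that LearnSPN chooses on them, and show that the outcome cannot be prepared in advance.

### 4.1 Reusing Stored Nodes

Fix two categorical variables $A$ and $B$. The *pair marginal* of a cell with both in its scope is its distribution of $(A,B)$.

**Proposition 2.** *Let $P^*$ be a measure on pairs. Suppose each row and each column has mass at most $2/n$ and at most $\Delta$ non-zero entries. Suppose every pair marginal $Q$ in a store has $\mathrm{ov}(Q,P^*)\le\theta$. Then, after $w$ writes, every pair marginal $P$ satisfies*

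$$\mathrm{ov}(P,P^*)\le(2w+1)\theta+\frac{wM\Delta}{n}+\frac4M\qquad\text{for all }M\ge1 .$$

*Proof of Proposition 2.* Sample from the given cell of the new store. The routes to the leaves of $A$ and $B$ share a trunk, separate at a product cell (the *fork*), and continue along two branches. Write $P=P_1+P_2$ according to the following cases.

**Case 1: The fork and both branches are unwritten.** The longest unwritten final segment of the trunk starts at the given cell or at a child of a written cell. There are at most $2w+1$ such starting cells $u$. An unwritten route from $u$ also exists in the old store and has the same probability there. Since $u$ is visited at most once, $P_1\le\sum_uQ_u$, where $Q_u$ is the old pair marginal of $u$. Hence $\mathrm{ov}(P_1,P^*)\le(2w+1)\theta$.

**Case 2: The fork or a cell on a branch is written.** Collect the written cells whose scope contains exactly one of $A,B$, and one child of each written fork. The sample visits one of these at most $w$ cells.

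Call a value of $A$ or $B$ *heavy* if $P$ gives it probability above $M/n$. Each variable has at most $n/M$ heavy values, so pairs with a heavy value have $P^*$-mass at most $4/M$.

Let $v$ be a collected cell, say with $A$ in its scope, and let $P_v$ be its new distribution of $A$. Given a visit to $v$, the value of $A$ is independent of $B$. For a value $a'$ that is not heavy, this gives

$$\Pr[v\text{ visited},\,A=a,\,B=a']\le P_v(a)\,M/n .$$

The sum over the support of $P^*$ is at most $M\Delta/n$. Hence $\mathrm{ov}(P_2,P^*)\le wM\Delta/n+4/M$. Overlap is subadditive, which completes the proof. ∎

### 4.2 A Hard Distribution

Under random removals, an empirical correlation performs a random walk. We make LearnSPN read off the digits of several such walks. The low digits then select the variables by which the records are clustered.

One pair of variables cannot supply all digits, because variables separated at a product node never meet again. We therefore use many pairs $(h,he)$ with different random masks $h$. They all measure the mean of the same sign $e$, yet different pairs are only weakly dependent.

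Fix $\delta\in(0,1)$ and a memory exponent $\alpha\ge1$. Choose constants $\rho,\gamma,r$, with $1/\gamma$ and $r$ integers, such that

$$\tau<\rho<\sqrt\tau,\qquad 0<\gamma\le\delta/10,\qquad \gamma r\ge\alpha+1+1/\gamma+\log(3r).$$

Put $b=2^r$ and $K=r(1/\gamma-1)$. Asymptotic notation may hide these constants. Further, put

$$\ell=\lfloor\gamma\log_bn\rfloor,\quad R=\lfloor(\tfrac23-\gamma^2)\log_bn\rfloor,\quad L=K\ell,\quad q=b^{2\ell},\quad p_s=n^{-1/3}b^{-s}.$$

Then $2^L=\Theta(n^{1-\gamma})$, $q=\Theta(n^{2\gamma})$ and $np_R=\Theta(n^{\gamma^2})$.

A *gadget* is a triple $i=(s,\kappa,j)$ with *stage* $1\le s\le R$, *counter* $1\le\kappa\le K$ and *digit* $2\le j\le3b$. Its *phase* is $(s,\kappa)$. Gadgets are ordered by increasing $s$, then increasing $\kappa$, then decreasing $j$. Gadgets and phases with $s>R-\ell$ are *fine*. There are $L$ fine phases.

**Definition 5 (Hard Distribution $\mathcal D_n$).** A record is generated from the following independent draws. A *sign* takes values $\pm1$, and each occurrence of $\xi$ is a fresh sign of mean $\rho$.

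1. Draw a label $G$. It equals gadget $(s,\kappa,j)$ with probability $jp_s/(1-\tau)$, and it is 0 otherwise.
2. Draw a uniform sign $g$, a sign $\sigma$ of mean $\sqrt\tau$, signs $f_1,\dots,f_K$ of mean $\mu$, and a fair bit $Z_i$ for every fine gadget.
3. Let $e_\kappa=1$ if $G$ is a gadget of counter $\kappa$, and $e_\kappa=\sigma f_\kappa$ otherwise. Here $\mu=\sqrt\tau+O(n^{-1/3})$ is chosen so that $\mathbb E e_\kappa=\tau+1.5p_0$.
4. For $i=(s,\kappa,j)$, let $e_i=e_\kappa$ if $G\ne i$. If $G=i$, let $e_i$ be a fresh sign of mean $1-(1-\tau)(j+1)/j$.
5. Draw the categorical variables $A$ and $B$ uniformly from $\{1,\dots,n^3\}/(2n^3)$, and add $1/2$ to both if $g=1$.

The record consists of $A$, $B$ and the following *small* variables, each made of a bit $\beta$ and a sign $T$ called its *tag*.

| Variable | Bit | Tag | Belongs to |
|---|---|---|---|
| $g$ | $[g=1]$ | $g$ | core |
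| $y$ | $[\sigma=1]$ | $g\xi$ | core |
| $h_i$ | $0$ | $g\xi$ | core |
| $u_i$ | $0$ | $h_ie_i$ | gadget $i$ |
| $c_i$ | $[G=i]$ | $u_i\xi$ | gadget $i$ |
| $z_i$ (fine $i$ only) | $Z_i$ | $u_i\xi$ | gadget $i$ |

A small variable has the value $n^{2\pi}\beta+T$. The *priorities* $\pi$ decrease in steps of one along the following list, ending at 1: the $c_i$ in gadget order, $y$, the $z_i$, and $g$.

There are $d=O(\log n)$ variables. At a node, call the non-constant bit of highest priority $\pi$ in the scope *dominant*. Its two classes have distance at least $n^{2\pi}-2$ and diameter at most $\sqrt d\,(n^{2\pi-2}+2)$. So (A3) applies to them.

Consider a sample $X$ of size $n'\in[n/2,n]$. Put $W_s=n'p_s$, let the *group* $G_i$ consist of the records with label $i$, and define

$$D_\kappa(Y)=\sum_{x\in Y}\bigl(e_\kappa(x)-\tau\bigr).$$

An *upper region* is $X$ minus a union of groups. A *lower region* is obtained from an upper region by fixing $\sigma$ and at most $L$ of the bits $Z_i$.

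**Proposition 3.** *With probability $1-o(1)$, the sample is* typical*, meaning that the following hold for all $i=(s,\kappa,j)$, with uniform error terms.*

- **(T1)** *$D_\kappa(X)=(1.5+o(1))W_0$ and $D_\kappa(G_i)=(j+o(1))W_s$. For $\kappa'\ne\kappa$, $D_{\kappa'}(G_i)=o(W_s)$.*
- **(T2)** *Every region has $1+o(1)$ times its expected size, and $g=1$ on a fraction $1/2+o(1)$ of it.*
- **(T3)** *The pairs $gy$, $gh_i$, $u_ic_i$ and $u_iz_i$ are edges in every region. The pair $h_iu_i$ is an edge in every lower region.*
- **(T4)** *In an upper region, let $v$ belong to gadget $i$, and let $v'$ be a small variable outside it. Then $\mathrm{dep}(v,v')\le\rho^2+o(1)<\tau$, unless $(v,v')=(u_i,h_i)$.*
- **(T5)** *In an upper region $Y\supseteq G_i$, the edge $h_iu_i$ is present if $D_\kappa(Y)\ge(j+1.01)W_s$ and absent if $D_\kappa(Y)\le(j+0.99)W_s$. In an upper region disjoint from $G_i$, it is present if $D_\kappa(Y)\ge W_R/2$.*

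*Proof of Proposition 3.* Consider a sum of independent bounded terms, of which $N$ are non-zero in expectation. By Bernstein's inequality, it lies within $O(\sqrt N\log n+\log^2n)$ of its mean with probability $1-n^{-\omega(1)}$. There are $n^{O(1)}$ regions, so we may assume this for all sums below. Regions have expected size $\Omega(n^\gamma)$, groups have expected size $\Omega(n^{\gamma^2})$, and $W_0=\Theta(n^{2/3})$. This gives (T1) and (T2).

**(T3).** All tags have population mean zero in every region. For the first four pairs, the tags have correlation $\rho>\tau$. Once $\sigma$ is fixed, $h_iu_i=e_i$ has mean $\pm\sqrt\tau+o(1)$, and $\sqrt\tau>\tau$. The empirical correlations differ by $o(1)$, and (A2) applies.

**(T4).** By (A2), $\mathrm{dep}(v,v')$ is the second singular value of the matrix $N_{aa'}/\sqrt{N_aN_{a'}}$ of normalized counts. Every possible value has expected count $\Omega(n^{\gamma^2})$. So each entry is within $o(1)$ of its population value, and it suffices to bound population correlations.

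Since $g$ is determined by its tag, we may treat its bit as constant here. Write centered functions of $v$ and $v'$ as $\phi_0(\beta)+T\phi_1(\beta)$ and $\psi_0(\beta')+T'\psi_1(\beta')$. Replacing $g$ by $-g$ flips all tags and preserves all bits. Thus the variances are $\|\phi_0\|^2+\|\phi_1\|^2$ and $\|\psi_0\|^2+\|\psi_1\|^2$, and the covariance is

$$\mathbb E[\phi_0\psi_0]+\mathbb E[TT'\phi_1\psi_1].$$

The two bits are independent, or they indicate disjoint events of probability $o(1)$. So the first term is $o(1)\|\phi_0\|\|\psi_0\|$.

Except for the pairs $u_ig$, $c_ih_i$ and $z_ih_i$, the product $TT'$ contains two independent factors $\xi$. The second term is then at most $\rho^2\|\phi_1\|\|\psi_1\|$. For the three exceptions, $TT'=\xi e_i$ and $\psi_1$ is constant. The factor $\rho^2$ is then replaced by $\rho\|\mathbb E[e_i\mid\beta]\|=\rho\tau+o(1)\le\rho^2$. The Cauchy–Schwarz inequality finishes this part.

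**(T5).** The empirical means of $h_i$ and $u_i$ on $Y$ are $O(\log n/\sqrt n)$. Their correlation is therefore the empirical mean of $e_i$, which is positive, plus $O(\log^2n/n)$. Hence

$$|Y|\bigl(\mathrm{dep}(h_i,u_i)-\tau\bigr)=D_\kappa(Y)-\sum_{x\in G_i\cap Y}\bigl(1-e_i(x)\bigr)+O(\log^2n).$$

If $G_i\subseteq Y$, the sum is $(j+1+o(1))W_s$. Otherwise it is empty. ∎

### 4.3 Tracing the Choice of Operation

We first study the *ideal run* of LearnSPN. In it, every clustering splits by the dominant bit, and $A$ and $B$ are adjacent to $g$ but to no gadget variable. This run does not depend on coins or on the values of $A$ and $B$.

At a variable split, we follow the component of $g$. At a split by the bit of $c_i$, we follow the records outside $G_i$ and say that gadget $i$ is *selected*. By (T3) and (T4), a gadget leaves the scope in an upper region exactly when its edge $h_iu_i$ is absent.

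**Proposition 4.** *On a typical sample, the ideal run selects exactly one gadget in each phase, in order. From the selection in phase $(s,\kappa)$ until the next selection for counter $\kappa$, the current upper region $Y$ satisfies*

$$0.9\,W_s\le D_\kappa(Y)\le2.1\,W_s.\tag{1}$$

*Let $J$ be the set of the $L$ selected fine gadgets. The run then partitions the remaining records by $\sigma$, $(Z_i)_{i\in J}$ and $g$ into* blocks *of size $\Theta(n^\gamma)$.*

*Proof of Proposition 4.* We use induction over the phases. By (T1), inequality (1) holds with $s=0$ until the first selection for counter $\kappa$.

At the start of phase $(s,\kappa)$, put $x=D_\kappa(Y)/W_s\in[0.9b,2.1b]$. In all earlier regions, $D_\kappa$ was at least $(x-o(1))W_s$. Indeed, by (T1) it has moved by $o(W_s)$ since the last selection for $\kappa$, or since the start if $s=1$. Before that selection, it was at least $0.9W_{s-2}>2.1W_{s-1}$.

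By (T5), after the test on $Y$, gadget $(s,\kappa,j)$ is still in the scope if $j\le x-1.02$. It has left if $j\ge x-0.99$. Each gadget of an earlier phase has left or has been selected, and a selected $c_i$ has a constant bit. So the dominant bit belongs to the largest surviving digit $j$ of the present phase, and

$$x-2.02\le j\le x-0.99 .$$

Removing its group leaves $D_\kappa/W_s\in[0.98,2.03]$. The next $K-1$ selections change this by $o(1)$, which proves (1). The other gadgets of the phase leave at the next test, because their digits are at least 2. Selected gadgets stay, because every counter remains above $0.9W_R$.

After the last phase, the bit of $y$ is dominant. From then on, the nodes are lower regions, and their scope is connected by (T3). The run thus splits by the selected $z_i$ and finally by $g$. The block sizes follow from (T2). ∎

With probability $1-O(1/n)$, the values of $A$ are distinct, and so are those of $B$. We assume this from now on and identify each value with its record. Define

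$$P^*(a,a')=\frac1{n'|C|}\quad\text{if }a\ne a'\text{ lie in the same block }C,$$

and $P^*=0$ elsewhere. Its total mass is $1-o(1)$, and its entries are at most $1/n$. It meets the row and column conditions of Proposition 2 with $\Delta=O(n^\gamma)$.

**Proposition 5.** *With probability $1-o(1)$, the pair marginal of the SPN returned by an admissible learner is within $\ell_1$-distance $o(1)$ of $P^*$.*

*Proof of Proposition 5.* Condition on a typical outcome of all draws other than $A$ and $B$. This fixes the ideal run. Fix a block $C$ and the $O(\log n)$ nodes on the ideal path to it.

At each node before the block, the clustering fails with probability at most $1/n$. By (T2), the ranks of $A$ have correlation $\sqrt3/2+o(1)$ with $g$. We have

$$\cos\bigl(\arccos(\sqrt3/2)+\arccos0.999\bigr)>0.84>\tau .$$

So by (A2), the edge $Ag$ is missing with probability at most $1/\log^2n$. The same holds for $B$.

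Next we exclude unwanted edges. Let $Y$ be the data of a node on the path, possibly $C$ itself, and let $v\ne A$. Within each class of $g$, the ranks of $A$ are permuted uniformly and independently of $v$. For centered $f,f'\in\mathbb R^N$, the inner product of $f'$ with a random permutation of $f$ has mean zero and variance $\|f\|^2\|f'\|^2/(N-1)$.

Let $\Pi$ be the orthogonal projection onto functions of $g$. For orthonormal bases $(f_a)$ of $F_A$ and $(f'_{a'})$ of $F_v$, put $\zeta^2=\sum_{a,a'}\langle f_a-\Pi f_a,f'_{a'}\rangle^2$. Every non-empty class of $g$ has size $\Omega(n^\gamma)$. Therefore

$$\mathrm{dep}(A,v)\le\mathrm{dep}(g,v)+\zeta,\qquad\mathbb E\zeta^2=O(k^2n^{-\gamma}),$$

where $\mathrm{dep}(g,v)=0$ if $g$ is constant. The same holds for $B$. By (T4), Markov's inequality and a union bound, the following holds with probability $1-o(1)$. Neither $A$ nor $B$ is adjacent to a gadget variable in an upper region of the path, and $A$ is isolated in $C$. Additional edges in lower regions are harmless, since the scope there is already connected.

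So with probability $1-o(1)$, the learner reaches $C$ and separates $A$ from $B$ there. By induction over its rules, LearnSPN reproduces the empirical marginal of each categorical variable. The block thus contributes the uniform distribution on $C\times C$, with weight $|C|/n'$. The blocks for which this fails have expected total weight $o(1)$, and Markov's inequality gives the claim. ∎

### 4.4 The Blocks Cannot Be Predicted

Draw $n$ records from $\mathcal D_n$ and remove them in uniformly random order. An *epoch* is a run of $q$ consecutive requests among the first $n/2$. Let $X^-$ and $X^+$ be the data before and after a fixed epoch. Both are i.i.d. samples. From now on, $J$, $W_s$ and $P^*$ refer to $X^+$. The *past* consists of the initial sample with all its draws, the earlier requests and the algorithm's earlier coins.

Let $\mathcal E$ be the event that all of the following hold:

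- $X^+$ is typical.
- No record removed in the epoch lies in a group.
- $|D_\kappa(X^-\setminus X^+)|\le\sqrt q\log n$ for all $\kappa$.
- Every pattern of $(e_1,\dots,e_K)$ has at least half its expected frequency in $X^-$.

Since $qn^{-1/3}=o(1)$, Proposition 3 and Hoeffding's inequality give $\Pr[\mathcal E]=1-o(1)$.

**Proposition 6.** *For every past and every set $J_0$,*

$$\Pr[\mathcal E,\ J=J_0\mid\text{past}]=O\bigl(n^{1/\gamma+\gamma r}\,2^{-rL}\bigr).$$

*Proof of Proposition 6.* On $\mathcal E$, the past determines all groups, and it determines $D_\kappa(X^+)$ up to $\sqrt q\log n$. In a phase that is not fine, this error is $o(W_s)$, because $W_s\ge\sqrt q\,W_R$. Given the earlier digits, (1) and (T1) then confine the next digit to an interval of length $1.2+o(1)$. That leaves at most two choices. So at most $2^{KR}\le n^{1/\gamma}$ complete selections are compatible with the past and $J_0$.

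Fix one of them. By (1) with $s=R$, it determines each $D_\kappa(X^+)$ up to $O(n^{\gamma^2})$. The sum of $(e_1,\dots,e_K)$ over the $q$ removed records must therefore lie in a fixed set of $O(n^{\gamma^2K})=O(n^{\gamma r})$ integer points.

It remains to show that each point has probability $O(q^{-K/2})=O(2^{-rL})$. We may sample with replacement at the cost of a factor 2, since $q^2=o(n)$. If $\mathcal E$ is possible, every pattern has frequency $\Omega(1)$ in $X^-$. Each draw is then a mixture in which the uniform distribution on $\{\pm1\}^K$ has constant weight. Except with probability $e^{-\Omega(q)}$, there are $\Omega(q)$ uniform draws. Their sum consists of $K$ independent simple random walks, each with largest atom $O(q^{-1/2})$. ∎

**Proposition 7.** *Suppose the past determines at most $n^\alpha$ distributions $Q$ on pairs. With probability $1-o(1)$, all of them satisfy $\mathrm{ov}(Q,P^*)\le n^{3\gamma-1}$.*

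*Proof of Proposition 7.* Take $r$ disjoint pairs of initial records. Let $I$ be the set of fine gadgets $i$ for which $Z_i$ agrees within every pair. There are at most $3bL$ fine gadgets, and each lies in $I$ independently with probability $2^{-r}=1/b$. Since $r\ge6$, the Chernoff bound gives $\Pr[|I|\ge3rL]\le2^{-3rL}=o(n^{-2r})$. So with probability $1-o(1)$, we have $|I|\le3rL$ for all choices of pairs. Fix such a past.

If all $r$ pairs lie in the support of $P^*$, then $J\subseteq I$. The set $J$ has one element in each of $L$ phases. By the AM–GM inequality, $I$ contains at most $(|I|/L)^L\le n^{\log(3r)}$ such sets.

Fix $Q$. For each pair $\mathbf a$ of distinct initial records, put $\nu(\mathbf a)=\min(nQ(\mathbf a),1)$. These weights sum to at most $n$. Let $N$ be their sum over the support of $P^*$, so that $\mathrm{ov}(Q,P^*)\le N/n$. Let $N_r$ be the sum of $\nu(\mathbf a_1)\cdots\nu(\mathbf a_r)$ over all ordered tuples of $r$ disjoint pairs in that support. Proposition 6 gives

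$$\mathbb E[N_r\mathbf 1_{\mathcal E}\mid\text{past}]=O\bigl(n^{r}\,n^{\log(3r)}\,n^{1/\gamma+\gamma r}\,2^{-rL}\bigr)=O\bigl(n^{2\gamma r+1/\gamma+\log(3r)}\bigr).$$

Each pair of the support meets $O(n^\gamma)$ others. Choosing pairs one at a time shows that $N\ge n^{3\gamma}$ implies $N_r\ge(n^{3\gamma}/2)^r$. By Markov's inequality and the choice of $r$, this occurs together with $\mathcal E$ with probability $O(n^{-\alpha-1})$. A union bound over $Q$ completes the proof. ∎

### 4.5 The Lower Bound

**Theorem 1.** *Fix $\delta\in(0,1)$, $\eta\in(0,1]$, $\alpha\ge1$ and an admissible learner. Let $n$ be sufficiently large, and let $n^\delta\le m\le n/2$. Draw $n$ independent records from $\mathcal D_n$, which has $O(\log n)$ variables, and remove $m$ of them uniformly at random, one at a time. Every $\eta$-faithful algorithm whose store has at most $n^\alpha$ cells makes at least $m\,n^{1-\delta}$ writes in expectation, not counting preprocessing.*

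*Proof of Theorem 1.* Fix an epoch, and let $w$ be the number of writes in it. The store at its start is determined by the past, so Proposition 7 applies to the pair marginals of its cells. Let $P$ be the pair marginal of the model at its end. Proposition 2 with $M=n^\gamma$ gives, with probability $1-o(1)$,

$$\mathrm{ov}(P,P^*)\le O\bigl((w+1)\,n^{3\gamma-1}\bigr)+o(1).$$

Marginalization cannot decrease overlap. So faithfulness and Proposition 5 give $\mathrm{ov}(P,P^*)\ge\eta-o(1)$ with probability at least $\eta-o(1)$. Hence $\mathbb Ew=\Omega(n^{1-3\gamma})$.

There are $\lfloor m/q\rfloor=\Omega(mn^{-2\gamma})$ disjoint epochs. The expected total is $\Omega(mn^{1-5\gamma})$, and $5\gamma<\delta$. ∎

**Corollary 1.** *In the setting of Theorem 1, and for any fixed $\epsilon$, no $\epsilon$-CR algorithm saves more than a factor $O(n^\delta\log n)$ in expected writes over retraining. This remains true if its networks are pruned.*

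*Proof of Corollary 1.* Such an algorithm is $e^{-\epsilon}$-faithful. The leaves created by LearnSPN partition the entries of the data matrix, so retraining writes $O(nd)=O(n\log n)$ cells. ∎

With the RDC, a polylogarithmic depth limit and polylogarithmically many Lloyd steps, retraining takes $n\,\mathrm{polylog}(n)$ arithmetic operations. The speed-up in running time is then also at most $n^\delta\,\mathrm{polylog}(n)$.

## 5 Removal with Few Variables

With slightly fewer variables, one can afford to prepare for every outcome of the independence tests.

**Definition 6 (Stable Clustering).** A clustering into two labeled parts is *$\lambda$-stable* if the following holds for every $Y$. Remove a uniformly random record and reuse the coins. Then the labels of the other records stay the same, except with probability at most $\lambda/|Y|$.

This is the kind of stability that motivates Q-$k$-Means [5].

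**Theorem 2.** *LearnSPN with depth limit $H$, a $\lambda$-stable clustering and any independence test has a 0-CR algorithm with the following costs, where $\Gamma=(H+2)^{d+1}$. On every dataset, its store has $O(nd\Gamma)$ cells, and each uniformly random removal takes $O((1+\lambda)d\Gamma^2)$ expected writes.*

*Proof of Theorem 2.* A *site* is a sequence $(V_1,a_1,\dots,V_h,a_h;U)$ with $0\le h\le H$, variable sets $V_1\supseteq\dots\supseteq V_h\supseteq U\ne\emptyset$ and labels $a_j\in\{1,2\}$. Each site has its own independent coins, which stay fixed. Its data are obtained from the current dataset in $h$ steps. Step $j$ clusters on $V_j$ with the coins of $(V_1,a_1,\dots,V_{j-1},a_{j-1};V_j)$ and keeps part $a_j$.

For each $h$, there are at most $(h+2)^d$ chains of variable sets. A record and a chain determine the labels. So each record lies in at most $\Gamma$ sites.

For each site with non-empty data, store the node that LearnSPN would create there. Its children are again sites, so it takes $O(d)$ cells. A run of LearnSPN visits each site at most once. The network at the initial site therefore has exactly the law of LearnSPN on the current data.

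To remove $x$, rewrite the at most $\Gamma$ sites containing it. Wherever the clustering of a site with data $Y$ changes, also rebuild all sites below it, which takes $O(d\Gamma|Y|)$ writes. All other sites keep their data and coins. The invariant is restored, so the algorithm is 0-CR.

Let $n'$ be the current number of records. The data $Y$ of a site do not depend on its own coins. Given $Y$, its clustering thus changes with probability at most $(|Y|/n')(\lambda/|Y|)=\lambda/n'$. The sizes $|Y|$ sum to at most $\Gamma n'$, so rebuilding takes $O(\lambda d\Gamma^2)$ expected writes. ∎

**Corollary 2.** *There is an admissible learner, hence one subject to Theorem 1, for which exact removal of a random record takes $n^{o(1)}$ expected writes whenever $d=o(\log n/\log\log n)$.*

*Proof of Corollary 2.* Use the RDC as in Proposition 1 and $H=\lceil\log^2n\rceil$. Assign each record to the nearer of two $k$-means++ seeds. To draw the seeds, give each record two independent exponential variables. The first seed minimizes the first variable. The second seed minimizes the second variable divided by the squared distance to the first seed. The labels change only if a seed is removed, so $\lambda=2$. Finally, $\Gamma=n^{o(1)}$. ∎

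## 6 Conclusion and Future Work

No unlearning algorithm for an admissible LearnSPN can guarantee a polynomial saving over retraining while it maintains an explicit SPN in polynomial space. This holds for independent samples and random requests, and a weaker certificate, pruning and precomputation do not change it. For stable clustering and polylogarithmic depth, the obstruction sets in between $\log n/\log\log n$ and $\log n$ variables. Closing this gap remains open.

The result is asymptotic and has large constants, so it does not predict running times on the datasets of [1]. The construction uses two unsmoothed categorical variables with many values, and numerical values of $O(\log^2n)$ bits on very different scales. It would be interesting to obtain the same bound for binary data, or for learners that standardize each variable before clustering.

Theorem 1 does not cover representations that postpone the work until inference, such as circuits with unnormalized weights. Theorem 2 counts only writes, and a matching running time would also require fast updates of the tests and clusterings.
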